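\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\z}{\mathbf z}
\DeclareMathOperator{\range}{Range}

\title{The Price of Sketching in Multivariate Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth density of low Tucker rank can be estimated from about as few samples as a univariate density. Sketching methods aim to achieve this from a short summary computed in one pass. We show that the two goals conflict, and we quantify the conflict. Let $N_\eps=\eps^{-2-1/\alpha}$ be the univariate sample size for accuracy $\eps$ and smoothness $\alpha$. With $s$ bits of memory, $\eps^{-1/\alpha}\ll s\le N_\eps$, the optimal sample size in $d$ dimensions is $\min\{\eps^{-1/\alpha},N_\eps/s\}^{d}$, up to logarithms and a power of $\eps$ that is bounded independently of $d$. Thus the price of each variable is the compression ratio, capped at the price paid by a kernel estimator. For small sketches we obtain the exact law $Ns\approx\eps^{-2-d/\alpha}$. It is attained by a polynomial-time adaptive sketch that needs no spectral gap. The lower bound holds for every one-pass estimator and uses no complexity assumption.
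\end{abstract}

\noindent\textbf{\textit{Keywords---}} Density estimation, tensor sketching, range estimation, memory--sample tradeoff, curse of dimensionality

\section{Introduction}

Estimating an $\alpha$-times differentiable density of $d$ variables to $L_2$ accuracy $\eps$ requires of order $\eps^{-2-d/\alpha}$ samples. One way to remove $d$ from this exponent is to assume that the density, viewed as a tensor, has low rank \cite{VL}. Sketching methods try to obtain this gain from a short list of empirical moments \cite{Hur,PKW}. The Variance-Reduced Sketching (VRS) estimator of Peng, Khoo and Wang \cite{PKW} attains the univariate rate $N^{-\alpha/(2\alpha+1)}$ on low-rank densities, provided that
\begin{equation}\label{eq:snr}
N/\log N\ \ge\ C\sigma_{\min}^{-2-(d-1)/\alpha},
\end{equation}
where $\sigma_{\min}$ is the smallest nonzero singular value of the unfoldings of the density.

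The dimension is still present in \eqref{eq:snr}. This matters, because an estimator of accuracy $\eps$ must find components of size about $\eps$. It is natural to ask whether \eqref{eq:snr} reflects one particular choice of sketch or a limitation of all sketches. In this paper we answer the question for all estimators that read the data once and keep a summary of bounded size.

\subsection{The price of sketching}

Let $N^*(\eps,s)$ be the number of samples that a one-pass estimator with $s$ bits of memory needs in order to estimate every smooth low-rank density to accuracy $\eps$. Put
\[
m_\eps=\eps^{-1/\alpha},\qquad N_\eps=\eps^{-2-1/\alpha},\qquad
\Gamma(\eps,s)=\frac{m_\eps^{\,d}}{s\eps^2\,(1+s\eps^2)^{d-2}} .
\]
Here $m_\eps$ is the size of the answer and $N_\eps$ is the univariate sample size. Ignoring logarithmic factors in both resources, our main result (Theorem~\ref{thm:main}) states that
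\begin{equation}\label{eq:intro}
\Gamma(\eps,s)\ \le\ N^*(\eps,s)\ \le\ N_\eps\,\Gamma(\eps,s)\qquad\text{for all }m_\eps\le s\le N_\eps .
\end{equation}
The gap in \eqref{eq:intro} does not depend on $d$. Each additional variable multiplies both sides by
\[
\frac{m_\eps}{1+s\eps^2}\ \asymp\ \min\Big\{\eps^{-1/\alpha},\ \frac{N_\eps}{s}\Big\}.
\]
At both ends of the range we close the gap:
\begin{center}
\begin{tabular}{|l|l|}
\hline
Memory $s$ & Sample size $N^*(\eps,s)$\\ \hline
$s\ll m_\eps$ & $\infty$\\
$m_\eps\le s\le\min\{\eps^{-2},m_\eps^{\lfloor d/2\rfloor}\}$ & $\eps^{-2-d/\alpha}/s$\\
$\eps^{-2}\le s\le N_\eps$ & $m_\eps(N_\eps/s)^{d-1}$, within a factor $N_\eps$\\
$s\ge N_\eps$ & $N_\eps$\\ \hline
\end{tabular}
\end{center}
When $d\ge4\alpha$, these four rows cover every memory budget.

A sketch of the size of the answer needs $\eps^{-2-(d-1)/\alpha}$ samples. This is \eqref{eq:snr} with $\sigma_{\min}=\eps$, so such a sketch removes exactly one dimension. At the other end, for $d>2\alpha+1$, any estimator that attains the univariate rate uniformly must keep about $N^{1-1/(d-1)}$ bits or more. In high dimensions this is almost the size of the sample.

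\subsection{Related literature}

Statistical rates for low-rank densities, with no constraint on memory, are studied in \cite{VL,CKT}. Spectral estimators of low-rank tensors are commonly analyzed under a lower bound on a singular value or a singular gap \cite{ZX,PKW,Kumar}. Our first algorithm combines square unfoldings \cite{MR}, the noisy power method \cite{HP} and signed bucketing \cite{CCF}. Our second combines the halving algorithm \cite{Lit} with sampling by level sets \cite{IW}.

The closest memory lower bounds are those of Dudeja and Hsu \cite{DH}; see also \cite{DS}. For asymmetric tensor PCA of order $d$ and side $m$, they show that the product of signal-to-noise ratio, sample size, memory and number of passes must be at least about $m^d$. They obtain the same bound for canonical correlation analysis when the signal is sufficiently small. For one pass, this has the form of the second row of our table. In our setting no such product bound can hold for all $s$ once $d>2\alpha+2$, since storing $N_\eps$ raw samples violates it. The main difficulty is to account for stored samples and accumulated moments together.

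Our lower bound starts from the truncation and moment method of Raz \cite{Raz} and Garg, Raz and Tal \cite{GRT}. Sparse parity constraints are treated in \cite{GKR}, with an exponent proportional to the arity. Garg, Kothari, Liu and Raz \cite{GKLR} showed that labels of bias $\sigma$ raise the memory requirement by a factor $1/\sigma$, and conjectured the factor $1/\sigma^2$ for parity learning. The recent preprints \cite{LPN,Noisy} give optimal memory bounds for noisy parity, and \cite{HD} gives a general moment criterion for streaming lower bounds. We claim no priority for the quadratic dependence on the bias. We do not use these preprints and have not compared the proofs in detail. What \eqref{eq:intro} requires is that dependence together with the exact exponent $d$, which we have not found in the literature.

\subsection{Organization}

Section~\ref{sec:range} estimates the range of a density by an adaptive sketch. Section~\ref{sec:density} gives two density estimators, for small and for large memory. Section~\ref{sec:lower} states the lower bound and the resulting tradeoff. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

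\subsection{Notations}

We fix integers $d\ge2$, $\alpha\ge1$, $r\ge2$ and a number $\Lambda\ge2$. Positive constants $c,C$ depend only on these and may change from line to line. We write $a\lesssim b$ if $a\le Cb\log^C(1/\eps)$. The symbol $\|\cdot\|$ denotes the $L_2$, Euclidean or Frobenius norm. The Sobolev norm is $\|A\|_{W_2^\alpha}^2=\sum_{|\beta|\le\alpha}\|D^\beta A\|^2$.

For $A\in L_2([0,1]^d)$, the $j$-th unfolding is the operator with kernel $A(z_j,y)$, where $y$ collects the other variables. Its range is denoted by $\range_j(A)$. We say that $A$ has rank at most $r$ if $\dim\range_j(A)\le r$ for all $j$. We write $A\times_jP$ for the result of applying the operator $P$ in the variable $z_j$. The same notation is used for finite tensors.

\begin{assumption}\label{as:smooth}
The data $Z_1,\dots,Z_N$ are independent with density $A$ on $[0,1]^d$, where $\|A\|_\infty\le\Lambda$ and $\|A\|_{W_2^\alpha}\le\Lambda$.
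\end{assumption}

Let $\mathcal F$ be the class of such densities with rank at most $r$.

\subsection{Background: one-pass estimators and standard tools}

\begin{definition}
An \emph{$s$-bit estimator} keeps a state $M_t$ in a set of size at most $2^s$. It starts from a fixed $M_0$, updates $M_t=U_t(M_{t-1},Z_t,\omega)$, and outputs $\widetilde A=\Psi(M_N,\omega)$. The maps $U_t$ and $\Psi$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. We let $N^*(\eps,s)$ be the least $N$ for which some $s$-bit estimator satisfies $\p(\|\widetilde A-A\|\le\eps)\ge2/3$ for all $A\in\mathcal F$.
\end{definition}

This covers every one-pass method that records moments to finite precision, adaptively or not, as well as nonlinear summaries and stored subsamples. We use four known facts.
\begin{itemize}
\item[(F1)] Split $[0,1]$ into $\kappa$ equal intervals, and let $\Pi$ project onto the piecewise polynomials of degree less than $b$, where $b\ge\alpha$. Then $\|f-\Pi f\|\le C(\kappa b)^{-\alpha}\|f^{(\alpha)}\|$; see \cite{CQ} and rescale. Hence projecting $A$ in any set of variables changes it by at most $C(\kappa b)^{-\alpha}$. We identify projected functions with their coefficient tensors in the orthonormal piecewise Legendre basis.
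\item[(F2)] A polynomial $p$ of degree $k$ in independent uniform signs satisfies $\|p\|_{L_q}\le(q-1)^{k/2}\|p\|_{L_2}$ for $q\ge2$ \cite[Chapter~9]{OD}.
\item[(F3)] For $\eta\le1$, the tensors in $(\R^b)^{\otimes d}$ of rank at most $r$ and norm at most $\Lambda$ have an $\eta$-net of size at most $\exp\{Cb\log(C/\eta)\}$ \cite{RSS}.
\item[(F4)] For small $\eps$ and every $s$, we have $N^*(\eps,s)\ge cN_\eps$. This is the classical univariate lower bound \cite[Chapter~2]{Tsy}, because a density depending only on $z_1$ has rank one.
\end{itemize}

\section{Density range estimation by adaptive sketching}\label{sec:range}

In this section we estimate $\range_1(A)$ while recording about $S$ moments, for a prescribed $S$. The density need not have low rank. Let $A_0$ be any function of rank at most $r$, and put $\xi=\|A-A_0\|$.

\subsection{Measuring moments}

Fix a batch size $n$. Let $F_1,\dots,F_k$ be polynomials with $\|\sum_ia_iF_i\|\le\|a\|$ for all $a\in\R^k$. To \emph{measure} the vector $(\langle A,F_i\rangle)_i$, we read $n$ fresh samples. We round each value $F_i(Z_t)$ to an adjacent integer, independently and without bias, and we average. Only $k$ integer counters are stored. The error $w$ satisfies
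\begin{equation}\label{eq:noise}
\E\langle a,w\rangle^2\le(\Lambda+1)\|a\|^2/n\qquad\text{for all }a\in\R^k,
\end{equation}
conditionally on everything that happened before the batch.

\subsection{The sketching algorithm}

Let $h=\lfloor d/2\rfloor$, and let $m$ and $S$ be powers of two with $m\le S\le m^h$. Choose powers of two $b_2,\dots,b_d\le m$ such that
\[
m\,b_2\cdots b_h=b_{h+1}\cdots b_d=S .
\]
Let $T\in(\R^m)^{\otimes d}$ be the projection of $A$ onto the polynomials of degree less than $m$ in each variable. A \emph{bucket matrix} $\Omega\in\R^{b\times m}$ is formed by splitting the columns into $b$ equal groups. Row $i$ has independent uniform entries $\pm\sqrt{b/m}$ on group $i$ and zeros elsewhere. The rows are orthonormal.

\begin{algorithm}[H]
\caption{Range estimation by adaptive sketching}\label{alg:range}
\textbf{INPUT:} $m$, $S$, $n$. Set $\ell=d\log_2m$ and $P=0$. Repeat the following round $\ell^2$ times.
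\begin{enumerate}
\item Draw independent bucket matrices $\Omega_k\in\R^{b_k\times m}$. Let $B$ denote the tensor
\[
T\times_1(I-P)\times_2\Omega_2\cdots\times_d\Omega_d,
\]
arranged as an $S\times S$ matrix whose rows are indexed by the first $h$ modes.
\item Draw $x_0$ uniformly from $\{\pm S^{-1/2}\}^S$. For $i=0,\dots,\ell-1$, measure $B^\top x_i$ and normalize the result to obtain $y_i$. Then measure $By_i$ and normalize the result to obtain $x_{i+1}$.
\item Reshape each of $x_0,\dots,x_{\ell-1}$ into an $m\times(S/m)$ matrix. Enlarge the range of the orthogonal projection $P$ by the $\ell$ leading left singular vectors of each matrix, or by all of them if there are fewer.
\end{enumerate}
\textbf{OUTPUT:} $P$, which has rank at most $\ell^4$.
\end{algorithm}

A zero vector is normalized to an arbitrary unit vector. Neither $T$ nor $B$ is ever formed. The state consists of the random signs and the counters of $2\ell^3$ measurements, and everything else is a function of these.

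\begin{theorem}\label{thm:range}
Suppose that Assumption~\ref{as:smooth} holds and $m\ge C$. Put
\begin{equation}\label{eq:delta}
\delta=\xi+m^{-\alpha}+\ell\sqrt{\frac{m^d}{nS}} .
\end{equation}
With probability at least $1-e^{-c\ell^2}$, the output of Algorithm~\ref{alg:range} satisfies $\|A\times_1(I-P)\|\le C\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:range}. A projection estimator with $n$ samples has variance of order $m^d/n$. Theorem~\ref{thm:range} divides this by the sketch size, with no condition on the singular values.

\section{Density estimation by sketching}\label{sec:density}

\subsection{Small memory: moments}

Our first estimator follows the plan of VRS. It estimates the ranges, refines them, and projects a fresh batch onto them. Algorithm~\ref{alg:range} replaces the fixed low-frequency sketch.

\begin{algorithm}[H]
\caption{Density estimation by adaptive sketching}\label{alg:density}
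\textbf{INPUT:} $m$, $S$, $n$ and $m_0\ge m$. Let $\Pi$ project onto the polynomials of degree less than $m_0$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:range} for each variable to obtain $P_1,\dots,P_d$.
\item For each $j$, measure the coefficients of $A\times_j\Pi\times_{k\ne j}P_k$ and call the resulting function $Y_j$. Let $P_j'$ project onto the sum of $\range_j(Y_j)$ and the range of $P_j$.
\item Measure the coefficients of $A\times_1P_1'\cdots\times_dP_d'$.
\end{enumerate}
\textbf{OUTPUT:} The resulting function $\widetilde A$.
\end{algorithm}

All test functions are bounded by $m_0^d$. Hence the algorithm uses at most $C\ell^3n$ samples and $(S+m_0)\ell^C\log(nm_0)$ bits. A sample enters only through a rank-one tensor, so it is processed in $(S+m_0)\ell^C$ arithmetic operations.

\begin{theorem}\label{thm:density}
Under the conditions of Theorem~\ref{thm:range}, the following hold with probability at least $3/4$.
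\begin{itemize}
\item[(a)] $\|\widetilde A-A\|\le C\delta$.
\item[(b)] If all nonzero singular values of the unfoldings of $A_0$ exceed $C\delta$ for a sufficiently large $C$, then
\[
\|\widetilde A-A\|\le C\big(\xi+m_0^{-\alpha}+\ell^C\sqrt{m_0/n}\big).
\]
\end{itemize}
\end{theorem}

\subsection{Large memory: local samples}

Once $s\ge\eps^{-2}$, the memory can hold enough raw samples to estimate $A$ on a small subcube. Split $[0,1]^d$ into $\kappa^d$ equal subcubes $Q$. In this subsection, $T\in(\R^{\kappa b})^{\otimes d}$ is the projection of $A\in\mathcal F$ described in (F1). Its block $T_Q\in(\R^b)^{\otimes d}$ describes $A$ on $Q$.

A \emph{probe} of $Q$ at precision $\tau$ reads a fresh batch and stores only the samples that fall in $Q$. It returns an estimate $\widehat T_Q$ that is within $\tau/2$ of $T_Q$ with high probability, and then erases the samples. Lemma~\ref{lem:probe} constructs such a probe. Probing every subcube would be too expensive, so we probe at random and keep only the informative results.

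\begin{algorithm}[H]
\caption{Density estimation by local probes}\label{alg:probe}
\textbf{INPUT:} $\eps$, $\kappa$, $b$. Set $\ell=\lceil\log(1/\eps)\rceil$ and $\tau_i=2^i\eps\kappa^{-d/2}/9$. Let $I$ be the first index with $\tau_I\ge\Lambda$. Let $\mathcal V$ be a $(\tau_0/2)$-net in $(\R^{\kappa b})^{\otimes d}$ as in (F3).
\begin{enumerate}
\item A \emph{sweep} probes, for each $i=0,\dots,I$, a sequence of $4^i\ell^3$ independent uniformly chosen subcubes at precision $\tau_i$.
\item After each probe, consider $\{G\in\mathcal V:\|G_Q-\widehat T_Q\|\le\tau_i\}$. If this set contains at most half of $\mathcal V$, record $(Q,i,\widehat T_Q)$, replace $\mathcal V$ by this set, and start a new sweep. Abort if $\mathcal V$ is empty.
\item Stop when a sweep ends with nothing recorded.
\end{enumerate}
\textbf{OUTPUT:} The tensor $\overline T$ whose block $\overline T_Q$ is the center of a smallest ball that contains $G_Q$ for more than half of the $G\in\mathcal V$.
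\end{algorithm}

The set $\mathcal V$ is determined by the records and is not stored.

\begin{theorem}\label{thm:probe}
Let $A\in\mathcal F$, let $\eps\le c$, and let $\eps^{-2}\le s\le N_\eps$. Take $b=\lceil s\eps^2\rceil+\alpha$ and $\kappa=\lceil C_1m_\eps/b\rceil$ for a sufficiently large constant $C_1$. Then Algorithm~\ref{alg:probe} has error at most $\eps$ with probability at least $3/4$. It uses $\lesssim s$ bits and
\[
N\lesssim N_\eps\, m_\eps\,(N_\eps/s)^{d-1}
\]
samples.
\end{theorem}

The proofs of Theorems~\ref{thm:density} and~\ref{thm:probe} are in Appendix~\ref{app:density}. Unlike Algorithm~\ref{alg:density}, Algorithm~\ref{alg:probe} is not computationally efficient.

\section{The limits of sketching}\label{sec:lower}

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, such that $|\psi|\le1$ and $\psi(1-t)=-\psi(t)$. For $u=(u_{j,i})\in\{\pm1\}^{d\times m}$ and $0<\sigma\le1/2$, define
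\begin{equation}\label{eq:hard}
A_u(z)=1+\sigma\prod_{j=1}^d\ \sum_{i=1}^mu_{j,i}\,\psi(mz_j-i+1).
\end{equation}
This is a density of rank two. Each unfolding has singular values $1$ and $\sigma\|\psi\|^d$.

\begin{theorem}\label{thm:lower}
There is a constant $C_0$, depending only on $d$, with the following property. Let $N\ge2$ and $s\ge m\ge2$. Put $L=\log(Ns)$ and $K=\lceil C_0L^3(1+s\sigma^2)\rceil$. Suppose that
\begin{equation}\label{eq:cond}
K\le m/16\qquad\text{and}\qquad C_0L^2\,N\sigma^2s\,K^{d-2}\le m^d .
\end{equation}
Then for every $s$-bit estimator there is a $u$ such that, given $N$ samples from $A_u$,
\[
\p\big(\|\widetilde A-A_u\|\le\sigma\|\psi\|^d/2\big)\le1/2 .
\]
\end{theorem}

As in \cite{Raz,GRT}, the proof follows a high moment of the inner product between the likelihood of the state and a fixed test function. A few samples can have a large effect on this moment, and in \cite{GKLR} they limit its order to about $1/\sigma$. We move each such sample out of the likelihood and into the test function, with its amplitude enlarged by a logarithmic factor. The enlargement gains a factor $1/N$, which pays for the choice of the sample. A uniform deviation bound shows that the moved samples cannot enlarge the test function much. This permits moments of order about $1/\sigma^2$ and loses nothing in the exponent of $m$.

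Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $\eps\le c$, and write $s^+=s\log^C(1/\eps)$ for a sufficiently large $C$.
\begin{itemize}
\item[(a)] If $s\le cm_\eps$, then $N^*(\eps,s)=\infty$. If $s\ge m_\eps$, then $N^*(\eps,s)\gtrsim\Gamma(\eps,s)+N_\eps$.
\item[(b)] If $m_\eps\le s\le\min\{\eps^{-2},m_\eps^{\lfloor d/2\rfloor}\}$, then $N^*(\eps,s^+)\lesssim\Gamma(\eps,s)\asymp\eps^{-2-d/\alpha}/s$.
\item[(c)] If $m_\eps\le s\le N_\eps$, then $N^*(\eps,s^+)\lesssim N_\eps\,\Gamma(\eps,s)$.
\item[(d)] If $s\ge N_\eps$, then $N^*(\eps,s^+)\lesssim N_\eps$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
(a) Let $1/\alpha<\vartheta\le2+1/\alpha$, and put $a=\min\{1/\alpha,\ 2+1/\alpha-\vartheta\}$. For every $d\ge2$,
\[
ad\ \le\ \liminf_{\eps\to0}\frac{\log N^*(\eps,\eps^{-\vartheta})}{\log(1/\eps)}
\ \le\ \limsup_{\eps\to0}\frac{\log N^*(\eps,\eps^{-\vartheta})}{\log(1/\eps)}\ \le\ ad+4 .
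\]
(b) If $d>2\alpha+1$ and $N^*(\eps,s)\lesssim N_\eps$, then $s\gtrsim N_\eps\,\eps^{2/(d-1)}\ge N_\eps^{1-1/(d-1)}$.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}.

\section{Examples of the tradeoff}\label{sec:examples}

\begin{example}[Thirty variables]
Let $\alpha=2$ and $d=30$. A kernel estimator needs $\eps^{-17}$ samples. Up to logarithms, the optimal sample sizes are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Memory & $\eps^{-0.5}$ & $\eps^{-2}$ & $\eps^{-2.25}$ & $\eps^{-2.5}$\\ \hline
Samples & $\eps^{-16.5}$ & $\eps^{-15}$ & between $\eps^{-7.75}$ and $\eps^{-10.25}$ & $\eps^{-2.5}$\\ \hline
\end{tabular}
\end{center}
Most of the benefit of low rank appears only when the memory approaches the univariate sample size.
\end{example}

\begin{example}[The sharp form of condition \eqref{eq:snr}]
Let $A\in\mathcal F$ and $4\le d\le4\alpha^2+2\alpha$, and ignore logarithms. Take $s=N^{1/(2\alpha+1)}$, the least memory compatible with the univariate rate. Apply Theorem~\ref{thm:density}(b) with $S=m_0\asymp s$ and $m\asymp(Ns)^{1/(2\alpha+d)}$. This choice is admissible because $d\ge4$. It gives the univariate rate whenever
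\[
\sigma_{\min}\ge\sigma_*:=(Ns)^{-\alpha/(2\alpha+d)} .
\]
The upper restriction on $d$ says that $s\le\sigma_*^{-2}$. Theorem~\ref{thm:lower} therefore shows that, just below $\sigma_*$, every estimator with this memory has error of order $\sigma_{\min}$ on some density \eqref{eq:hard}. For $\alpha=2$ and $d=10$ the sharp threshold is $N^{-6/35}$, whereas \eqref{eq:snr} requires $N^{-2/13}$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Low rank removes the curse of dimensionality from the sample size, but any polynomial compression of the univariate sample brings it back in the worst case. We have determined the cost per variable at every memory budget, and the full rate for small sketches. Three questions remain open. The first is the exact value of the factor, at most $N_\eps$, left in Theorem~\ref{thm:main}(c). The second is how much of Theorem~\ref{thm:probe} can be achieved in polynomial time. The third is the effect of several passes, which our lower bound does not cover.

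\appendix

\section{Proofs Related to Theorem~\ref{thm:range}}\label{app:range}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $T_0$ be the polynomial projection of $A_0$. It has rank at most $r$, and $\|T-T_0\|\le\xi$. Put $\Delta=\|T_0\times_1(I-P)\|$, which never increases. We show that if $\Delta\ge C_2\delta$ for a large constant $C_2$, then one round multiplies $\Delta$ by at most $1-c$, with conditional probability at least $c$.

\medskip\noindent\textbf{Step 1.}
Write $B=B_0+B_1$, where $B_0$ is formed from $T_0$ and $B_1$ from $T-T_0$. Let $\Omega=\Omega_2\otimes\cdots\otimes\Omega_d$. Then $\E\,\Omega^\top\Omega=\gamma I$ with $\gamma=S^2/m^d$.

The entries of $B_0$ are polynomials of degree $d-1$ in the signs. By (F2) and Minkowski's inequality, $\E\|B_0\|^4\le9^{d-1}(\gamma\Delta^2)^2$. Let the columns of $V$ be an orthonormal basis of the row space of the first unfolding of $T_0$. There are at most $r$ of them. By the Paley--Zygmund and Markov inequalities, with probability at least $c$,
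\begin{equation}\label{eq:compress}
\|B_0\|^2\ge\gamma\Delta^2/2,\qquad \|B_1\|^2\le C\gamma\xi^2,\qquad \|\Omega V\|^2\le C\gamma .
\end{equation}
Condition on bucket matrices satisfying \eqref{eq:compress}. Let $\lambda_0=\|B_0\|_\op$ and $\lambda=\|B\|_\op$. Since $B_0$ has rank at most $r^h$, we have $\lambda_0\ge c\sqrt\gamma\,\Delta$. For large $C_2$ it follows that
\[
\|B_1\|\le\lambda_0/64,\qquad \lambda\ge63\lambda_0/64,\qquad \ell\sqrt{(\Lambda+1)S/n}\le\lambda/32 .
\]

\medskip\noindent\textbf{Step 2.}
Let $x^*,y^*$ be leading left and right singular vectors of $B$, and put $\rho_i=|\langle x_i,x^*\rangle|$. By Paley--Zygmund, $\rho_0\ge1/(2\sqrt S)$ with probability at least $3/16$. By \eqref{eq:noise} and Markov's inequality, the following holds with conditional probability at least $1-4/\ell$. Each of the $2\ell$ measurement errors has norm at most $\lambda/32$, and its component along the corresponding vector $x^*$ or $y^*$ is at most $\lambda/(32\sqrt S)$ in absolute value.

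Suppose that these events occur. If $\rho_i\ge1/(2\sqrt S)$ and $\|B^\top x_i\|<\lambda/8$, then
\[
|\langle y_i,y^*\rangle|\ge\frac{\rho_i-\rho_i/16}{1/8+1/32}=6\rho_i,
\qquad
\rho_{i+1}\ge\frac{6\rho_i-\rho_i/16}{1+1/32}\ge4\rho_i .
\]
Since $4^\ell>2\sqrt S$, this cannot hold for all $i<\ell$. Hence some $x=x_i$ with $i<\ell$ satisfies $\|B^\top x\|\ge\lambda/8$, and therefore $\|B_0^\top x\|\ge\lambda_0/10$.

\medskip\noindent\textbf{Step 3.}
View $x$ as an $m\times(S/m)$ matrix. Write $x=x'+x''$, where $x'$ is its best approximation of rank at most $\ell$. Then $\|x''\|_\op\le\ell^{-1/2}$. The first-mode range of $T_0\times_1(I-P)$ has dimension at most $r$, so
\[
\|B_0^\top x''\|\le\lambda_0\sqrt{r/\ell}\le\lambda_0/20 .
\]
Thus $\|B_0^\top x'\|\ge\lambda_0/20$. The new projection $P^+$ fixes the columns of $x'$, and $P^+(I-P)=P^+-P$. Consequently
\[
\lambda_0/20\le\|(P^+\otimes I)B_0\|\le\|T_0\times_1(P^+-P)\|\,\|\Omega V\|_\op .
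\]
By \eqref{eq:compress}, $\|T_0\times_1(P^+-P)\|\ge c\Delta$. The claimed decrease follows from Pythagoras' theorem.

\medskip\noindent\textbf{Step 4.}
Initially $\Delta\le\Lambda+\xi\le Cm^\alpha\delta$, so $C\ell$ successful rounds bring $\Delta$ below $C_2\delta$. By comparison with a binomial variable, this happens within $\ell^2$ rounds with probability at least $1-e^{-c\ell^2}$. Finally, (F1) gives $\|A\times_1(I-P)\|\le Cm^{-\alpha}+\xi+\Delta$.
\end{proof}

\section{Proofs Related to Theorems~\ref{thm:density} and~\ref{thm:probe}}\label{app:density}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Each $P_j'$ has rank at most $\ell^C$. By Theorem~\ref{thm:range}, \eqref{eq:noise}, Markov's inequality and (F1), the following hold together with probability at least $3/4$:
\begin{gather*}
\|A\times_j(I-P_j)\|\le C\delta,\qquad
\|Y_j-A\times_{k\ne j}P_k\|\le Cm_0^{-\alpha}+\ell^C\sqrt{m_0/n}\qquad\text{for all }j,\\
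\|\widetilde A-A\|\le\ell^C/\sqrt n+\sum_{j=1}^d\|A\times_j(I-P_j')\| .
\end{gather*}
The range of $P_j'$ contains that of $P_j$, and $m^d/S\ge m$. This proves (a).

For (b), note that $\|A_0\times_k(I-P_k)\|\le C\delta$ is at most half of the smallest nonzero singular value of the $k$-th unfolding of $A_0$. Hence $\|P_kv\|\ge\|v\|/2$ for all $v\in\range_k(A_0)$. Since $Y_j\times_j(I-P_j')=0$, we obtain
\[
\|A_0\times_j(I-P_j')\|\le2^{d-1}\|A_0\times_j(I-P_j')\times_{k\ne j}P_k\|
\le2^{d-1}\|A_0\times_{k\ne j}P_k-Y_j\| .
\]
Replacing $A_0$ by $A$ on both sides costs at most $C\xi$, and (b) follows.
\end{proof}

In the rest of this appendix, $\ell=\lceil\log(1/\eps)\rceil$.

\begin{lemma}\label{lem:probe}
Let $A\in\mathcal F$, $\eps\le c$, $\kappa b\le Cm_\eps$ and $\eps\kappa^{-d/2}/9\le\tau\le2\Lambda$. A probe at precision $\tau$ can be carried out with $Cb\ell^2/\tau^2$ samples and $Cb\ell^3/\eps^2$ bits. Its output takes $Cb\ell$ bits, and it fails with probability at most $e^{-c\ell^2}$.
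\end{lemma}

\begin{proof}
The block $T_Q$ has rank at most $r$ and norm at most $\Lambda$. Let $\mathcal N$ be a $(\tau/16)$-net as in (F3), so that $\log|\mathcal N|\le Cb\ell$. For distinct $G,G'\in\mathcal N$, regard $\Theta=(G-G')/\|G-G'\|$ as a function supported on $Q$. Then $\Theta(Z)$ has mean $\langle T_Q,\Theta\rangle$ and variance at most $\Lambda$.

Take the median of $b\ell^2$ averages of $\Theta(Z)$, each over $\lceil C/\tau^2\rceil$ samples. By the Chebyshev and Hoeffding inequalities and a union bound, all these medians are within $\tau/32$ of their targets, except with probability $e^{-cb\ell^2}$.

Only the samples in $Q$ and their group numbers are needed. Rounding their coordinates within $Q$ to $C\ell$ bits changes every $\Theta(Z)$ by at most $\tau/32$, because the Lipschitz constant of $\Theta$ on $Q$ is polynomial in $\kappa b$. The expected number of these samples is at most $C\kappa^{-d}b\ell^2/\tau^2\le Cb\ell^2/\eps^2$. We declare failure if the number exceeds twice this last bound. By Chernoff's inequality, this has probability at most $e^{-c\ell^2}$.

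Let $\widehat T_Q\in\mathcal N$ minimize the largest discrepancy between $\langle\widehat T_Q,\Theta\rangle$ and the corresponding median. A net point $G^\circ$ nearest to $T_Q$ has discrepancy at most $\tau/8$. Testing in the direction $\widehat T_Q-G^\circ$ gives $\|\widehat T_Q-G^\circ\|\le\tau/4$. Hence $\|\widehat T_Q-T_Q\|\le\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
We have $\kappa b\asymp m_\eps$, $b\asymp s\eps^2$ and $\kappa\asymp N_\eps/s$. By (F1), $\|A-T\|\le\eps/2$ if $C_1$ is large.

\medskip\noindent\textbf{Step 1.}
Each record halves $\mathcal V$, so there are at most $Cm_\eps\ell$ records and sweeps. The records take $Cm_\eps b\ell^2\lesssim s$ bits, because $m_\eps\le\eps^{-2}$. The current probe also takes $\lesssim s$ bits. Since $I\le C\ell$, one sweep reads at most
\[
\sum_{i=0}^I4^i\ell^3\cdot\frac{Cb\ell^2}{\tau_i^2}\ \lesssim\ \frac{b\kappa^d}{\eps^2}\ \asymp\ N_\eps\kappa^{d-1}
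\]
samples. This proves the bounds on both resources.

\medskip\noindent\textbf{Step 2.}
The number of probes is polynomial in $1/\eps$, so with probability $1-o(1)$ none fails. In that case a net point nearest to $T$ is never removed, and $\mathcal V$ remains nonempty.

Define $\overline T$ from the current $\mathcal V$ as in the output step. Suppose that a successful probe of $Q$ at precision $\tau_i$ is not recorded. Then the ball of radius $\tau_i$ about $\widehat T_Q$ contains $G_Q$ for more than half of $\mathcal V$. The ball defining $\overline T_Q$ therefore has radius at most $\tau_i$, and the two balls intersect. Thus $\|\overline T_Q-T_Q\|\le3\tau_i$.

\medskip\noindent\textbf{Step 3.}
Suppose that $\|\overline T-T\|>\eps/2$ at the start of a sweep. Every block has error at most $3\Lambda$. The blocks with error at most $3\tau_0$ contribute at most $\eps^2/9$ to the squared error. Hence, for some $i\le I$, the number $n_i$ of blocks with error in $(3\tau_i,6\tau_i]$ satisfies
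\[
36\tau_i^2n_i\ge\frac{\eps^2}{8(I+1)},\qquad\text{and so}\qquad \frac{n_i}{\kappa^d}\ge\frac{c}{4^i\ell}.
\]
The $4^i\ell^3$ subcubes drawn at level $i$ miss all these blocks with probability at most $e^{-c\ell^2}$. By Step 2, a successful probe of one of them is recorded. A union bound over the sweeps shows that, with probability $1-o(1)$, the algorithm stops with $\|\overline T-T\|\le\eps/2$.
\end{proof}

\section{Proofs Related to Theorems~\ref{thm:lower} and~\ref{thm:main}}\label{app:lower}

\subsection{Truncated likelihoods}

Assume the conditions of Theorem~\ref{thm:lower}. In its proof, the constants $C$ do not depend on $C_0$, which is taken sufficiently large. We draw $u$ from the uniform distribution $\pi$ and bound the average success probability. We may therefore fix the seed $\omega$.

For $z\in[0,1]^d$, let $e(z)\in\{1,\dots,m\}^d$ be the grid cell containing $z$, and let $y(z)=\prod_j\psi(mz_j-\lfloor mz_j\rfloor)$. For a cell $e=(i_1,\dots,i_d)$, put $\chi_e(u)=\prod_ju_{j,i_j}$. Then
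\[
A_u(z)=1+x_z(u),\qquad x_z=\sigma\,y(z)\,\chi_{e(z)} .
\]
Let $\p_0$ and $\E_0$ refer to uniformly distributed data. Under $\p_0$, the variable $y(Z)$ is symmetric, bounded by one, and independent of the uniform cell $e(Z)$. Under every $A_u$, the cells $e_t=e(Z_t)$ are still independent and uniform. States of $\p_0$-probability zero are ignored.

For functions of $u$, write $\langle f,g\rangle=\E_\pi fg$ and $\widehat f(e)=\langle f,\chi_e\rangle$. Set
\[
\theta=2\log N+6,\qquad q=\lceil4s/K\rceil+8,\qquad R=2Kq,\qquad W=\exp(2)\,(4K)^d,
\]
and
\[
\mathcal K=\{\nu:\ 0\le\nu\le e^{4K},\ \langle\nu,1\rangle=1\}.
\]
Since $C_0L^3s\sigma^2\le K\le s$, we have $\theta\sigma\le1$, $q\le13s/K$ and $R\le26s$.

Call a multiset of cells \emph{good} if, for every sub-multiset $J$ of size at most $R$,
\begin{equation}\label{eq:good}
\theta\sigma\sum_{e\in J}|\widehat\nu(e)|\le K/8\qquad\text{for all }\nu\in\mathcal K .
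\end{equation}
Every sub-multiset of a good multiset is good. By Lemma~\ref{lem:dev}(b) in Appendix~\ref{app:dev}, with probability at least $1-Ne^{-4K}$, the square of the left side of \eqref{eq:good} is at most
\[
CL^2\sigma^2s\,\big(NK^d/m^d+KL\big)\le CK^2/C_0
\]
for all such $J\subset\{e_1,\dots,e_N\}$. Here we used \eqref{eq:cond} and the definition of $K$. Hence
\begin{equation}\label{eq:pgood}
\p\big(\{e_1,\dots,e_N\}\text{ is not good}\big)\le Ne^{-4K}.
\end{equation}

We next truncate the likelihood of the state. Put $g_0=1$ and $B_0=\emptyset$. For $t\ge1$, define recursively
\begin{gather*}
X_t(u)=\prod_{i\le t}\big(1+x_{Z_i}(u)\big)\prod_{i<t}\mathbf 1\{u\notin B_i(M_i)\},\\
g_t(u,M)=\E_0[X_t(u)\mid M_t=M],\qquad B_t(M)=\{u:g_t(u,M)>e^K\}.
\end{gather*}
Let $f_t(u,M)=g_t(u,M)\mathbf 1\{u\notin B_t(M)\}$, so that $f_t\le e^K$. For a finite sequence $\z$ of points, let $e(\z)$ be its multiset of cells, and define
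\[
g_t^{\z}(u,M)=\E_0\big[X_t(u)\,\mathbf 1\{\{e_1,\dots,e_t\}\cup e(\z)\text{ is good}\}\ \big|\ M_t=M\big].
\]
Here $X_0=1$ and unions count multiplicities. Let $f_t^{\z}=g_t^{\z}\mathbf 1\{u\notin B_t(M)\}$, and write $\z z$ for $\z$ with the point $z$ appended.

The pair $(M_{t-1},Z_t)$ determines $M_t$, and $Z_t$ is independent of the past. Conditioning first on this pair gives
\begin{equation}\label{eq:rec}
g_t^{\z}(\cdot,M_t)=\E_0\big[(1+x_{Z_t})\,f_{t-1}^{\z Z_t}(\cdot,M_{t-1})\ \big|\ M_t\big].
\end{equation}
The same identity holds without superscripts. Consequently,
\begin{equation}\label{eq:mono}
0\le f_t^{\z z}\le f_t^{\z}\le e^K,\qquad f_t^{\z}\le g_t^{\z}\le g_t\le2e^K,
\end{equation}
and $f_t^{\z}=0$ unless $e(\z)$ is good.

\subsection{The moment bound}

\begin{lemma}\label{lem:moment}
Suppose that $0\le v\le e^{2K}$ and $\langle v,1\rangle=1$. Then for all $t\le N$,
\[
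\E_0\big(1+\langle v,g_t^{\emptyset}(\cdot,M_t)\rangle\big)^q\le e^{qK/4}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.}
We define the modified test functions. For $\z=(z_1,\dots,z_j)$, let
\[
D(\z)=\Big\{u:\ \theta\sum_{i\le j}x_{z_i}(u)>K/8\Big\}.
\]
Put $v_\emptyset=v$ and $v_{\z z}=v_{\z}(1+\theta x_z)\mathbf 1_{D(\z z)^c}$. Since $\theta\sigma\le1$ and $1+a\le e^a$,
\begin{equation}\label{eq:vz}
0\le v_{\z}\le e^{K/8}v .
\end{equation}
Suppose that $|\z|<R$ and $e(\z z)$ is good. Then $\pi(D(\z z))\le e^{-4K}$. Otherwise the normalized indicator of $D(\z z)$ would belong to $\mathcal K$ and violate \eqref{eq:good}. For $0\le f\le e^K$, removing this set therefore changes $\langle v_{\z}(1+\theta x_z),f\rangle$ by at most $2e^{-7K/8}\le1/q$. It follows that
\begin{equation}\label{eq:cap}
\big(1+\langle v_{\z}(1+\theta x_z),f\rangle\big)^q\le\exp(1)\,\big(1+\langle v_{\z z},f\rangle\big)^q .
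\end{equation}

\medskip\noindent\textbf{Step 2.}
Define
\[
\Phi_t(\z)=\E_0\big(1+\langle v_{\z},g_t^{\z}(\cdot,M_t)\rangle\big)^q,\qquad \beta=2q^2\sigma^2W/m^d .
\]
We claim that for $t\ge1$ and $|\z|<R$,
\begin{equation}\label{eq:phi}
\Phi_t(\z)\le(1+\beta)\,\Phi_{t-1}(\z)+e^{2-\theta/2}\sup_z\Phi_{t-1}(\z z).
\end{equation}
Fix $M_{t-1}$ and $z=Z_t$. Write $f=f_{t-1}^{\z}(\cdot,M_{t-1})$ and $f'=f_{t-1}^{\z z}(\cdot,M_{t-1})$. Put
\[
a=1+\langle v_{\z},f\rangle,\qquad \eta=\langle v_{\z}x_z,f\rangle/a,
\]
and define $a',\eta'$ in the same way from $f'$. Then $|\eta|,|\eta'|\le\sigma$. By \eqref{eq:rec} and Jensen's inequality,
\[
\Phi_t(\z)\le\E_0Y,\qquad Y=\big(a'(1+\eta')\big)^q .
\]
By \eqref{eq:mono}, $a'\le a$ and $a'(1+\eta')\le a(1+\eta)$. We distinguish three cases.
\begin{itemize}
\item If $q|\eta|\le1$, then $Y\le a^qe^{q\eta}\le a^q(1+q\eta+q^2\eta^2)$.
\item If $q|\eta|>1$ and $q\eta'\le1$, then $Y\le3a^q\le a^q(1+2q^2\eta^2)$.
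\item If $q|\eta|>1$ and $q\eta'>1$, then $f'\ne0$, so $e(\z z)$ is good. Since $0<\theta\eta'\le1$,
\[
q\log\frac{1+\theta\eta'}{1+\eta'}\ge q\eta'(\theta/2-1)\ge\theta/2-1 .
\]
Together with \eqref{eq:cap}, this gives
\[
Y\le e^{1-\theta/2}\big(a'(1+\theta\eta')\big)^q\le e^{2-\theta/2}\big(1+\langle v_{\z z},f'\rangle\big)^q .
\]
\end{itemize}
In every case,
\begin{equation}\label{eq:cases}
Y\le a^q\big(1+q\eta\,\mathbf 1\{q|\eta|\le1\}+2q^2\eta^2\big)+e^{2-\theta/2}\big(1+\langle v_{\z z},f'\rangle\big)^q .
\end{equation}

The function $\nu=(1+v_{\z}f)/a$ does not depend on $z$. It belongs to $\mathcal K$ by \eqref{eq:mono} and \eqref{eq:vz}, and $\eta=\sigma y(z)\widehat\nu(e(z))$. Given $M_{t-1}$, the variable $\eta$ is therefore symmetric, and $\E_0[\eta^2\mid M_{t-1}]\le\sigma^2W/m^d$ by Lemma~\ref{lem:dev}(a). Now take expectations in \eqref{eq:cases}. Using $f_{t-1}^{\z}\le g_{t-1}^{\z}$, the same bound for $\z z$, and the independence of $Z_t$ and $M_{t-1}$, we obtain \eqref{eq:phi}.

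\medskip\noindent\textbf{Step 3.}
We show that for all $t\le N$ and $|\z|\le R$,
\[
\Phi_t(\z)\le(1+\beta+1/N)^t\,e^{|\z|}\,(1+e^{K/8})^q .
\]
For $t=0$ this follows from \eqref{eq:vz}. For $|\z|=R$ it follows from
\[
\Phi_t(\z)\le(1+2e^{9K/8})^q\le e^{2Kq}=e^R .
\]
The other cases follow from \eqref{eq:phi} by induction on $t$, because $e^{3-\theta/2}=1/N$.

Finally, $q\le13s/K$ and \eqref{eq:cond} give
\[
N\beta\le qK\cdot CN\sigma^2sK^{d-2}/m^d\le qK/16 .
\]
Hence $\Phi_t(\emptyset)\le\exp(qK/16+1+q\log2+qK/8)\le e^{qK/4}$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\p$ be the joint law of $u\sim\pi$ and data drawn from $A_u$. Let $\tau$ be the first $t\le N$ with $u\in B_t(M_t)$, and let $\tau=\infty$ if there is none. Fix $t$ and write $p_M=\p_0(M_t=M)$. By the definition of $g_t^\emptyset$,
\begin{equation}\label{eq:kill}
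\p\big(\tau=t,\ \{e_1,\dots,e_t\}\text{ is good}\big)=\sum_Mp_M\,\langle\mathbf 1_{B_t(M)},g_t^\emptyset(\cdot,M)\rangle .
\end{equation}
The same sum with $g_t$ in place of $g_t^\emptyset$ equals $\p(\tau=t)\le1$.

By \eqref{eq:mono}, the states with $\pi(B_t(M))\le e^{-2K}$ contribute at most $2e^{-K}$ to \eqref{eq:kill}. So do the states with $p_M\le2^{-s}e^{-2K}$, since there are at most $2^s$ states. For any other state $M$, apply Lemma~\ref{lem:moment} to $v=\mathbf 1_{B_t(M)}/\pi(B_t(M))$. This gives
\[
\langle v,g_t^\emptyset(\cdot,M)\rangle\le e^{K/4}p_M^{-1/q}\le e^{K/4+(s+2K)/q}\le e^{K/2}.
\]
On the other hand, $\langle v,g_t(\cdot,M)\rangle>e^K$ by the definition of $B_t(M)$. These states therefore contribute at most $e^{-K/2}\p(\tau=t)$. Summing over $t$ and using \eqref{eq:pgood}, we get
\[
\p(\tau\le N)\le6Ne^{-K/2}\le1/4 .
\]

Put $\rho=\sigma\|\psi\|^d$, and let $G(M)$ be the set of $u$ with $\|\Psi(M,\omega)-A_u\|\le\rho/2$. For $u,u'\in G(M)$,
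\[
\rho^2\ge\|A_u-A_{u'}\|^2=2\rho^2\Big(1-\prod_{j=1}^d\frac1m\sum_{i=1}^mu_{j,i}u'_{j,i}\Big).
\]
This forces $|\sum_iu_{1,i}u'_{1,i}|\ge m/2$. By Hoeffding's inequality,
\begin{equation}\label{eq:ball}
\pi(G(M))\le2e^{-m/8}.
\end{equation}
Hence
\[
\p\big(u\in G(M_N),\ \tau>N\big)=\E_0\langle\mathbf 1_{G(M_N)},f_N(\cdot,M_N)\rangle\le2e^{K-m/8}\le2e^{-K}\le1/4 .
\]
The average success probability is therefore at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) In \eqref{eq:hard}, take $\sigma=2\eps/\|\psi\|^d$ and $m=\lfloor c_1m_\eps\rfloor$. For small $c_1$ we have $\|A_u-1\|_{W_2^\alpha}\le C\sigma m^\alpha\le1$, so $A_u\in\mathcal F$. By \eqref{eq:ball}, the average success probability of any $s$-bit estimator is at most $2^{s+1}e^{-m/8}$. This proves the first statement.

Now let $m_\eps\le s\le N_\eps/\log^4(1/\eps)$ and $2\le N\le\Gamma(\eps,s)/\log^C(1/\eps)$. Then $L\le C\log(1/\eps)$ and $K\le C(1+s\eps^2)\log^3(1/\eps)$. Both conditions in \eqref{eq:cond} hold for small $\eps$, so Theorem~\ref{thm:lower} shows that $N$ samples are insufficient. For larger $s$ we have $\Gamma(\eps,s)\lesssim m_\eps\le N_\eps$. Together with (F4), this proves (a).

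(b) Suppose only that $m_\eps\le s\le m_\eps^{\lfloor d/2\rfloor}$. Let $m=m_0$ be the least power of two above $Cm_\eps$, and let $S$ be the least power of two that is at least $\max\{m,s\}$. Take $n=\lceil C\ell^2m^d/(S\eps^2)\rceil$, with $\ell$ as in Algorithm~\ref{alg:range}. Theorem~\ref{thm:density}(a) with $A_0=A$ gives $N^*(\eps,s^+)\lesssim m_\eps^d/(s\eps^2)$. This is of order $\Gamma(\eps,s)$ when $s\le\eps^{-2}$.

(c) If $s\le\eps^{-2}$, apply (b) with memory $m_\eps$. This uses $\lesssim m_\eps^{d-1}\eps^{-2}\le CN_\eps\Gamma(\eps,s)$ samples. If $s\ge\eps^{-2}$, then $\Gamma(\eps,s)\asymp m_\eps(N_\eps/s)^{d-1}$, and Theorem~\ref{thm:probe} applies.

(d) Apply Lemma~\ref{lem:probe} once, with $\kappa=1$, $b=\lceil C_1m_\eps\rceil$ and $\tau=\eps$, and use (F1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $s=\eps^{-\vartheta}$. We have
\[
\Gamma(\eps,s)=\Big(\frac{m_\eps}{1+s\eps^2}\Big)^d\,\frac{(1+s\eps^2)^2}{s\eps^2}\asymp\eps^{-ad}\max\Big\{s\eps^2,\frac1{s\eps^2}\Big\}.
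\]
The lower bound follows from Theorem~\ref{thm:main}(a). If $\vartheta\le2$, Theorem~\ref{thm:main}(b) with memory $m_\eps$ gives an exponent of at most $ad+2$. If $\vartheta>2$, apply Theorem~\ref{thm:main}(c) with memory $s/\log^C(1/\eps)$, and use $N_\eps s\eps^2\le N_\eps m_\eps\le\eps^{-4}$.

(b) If $s\le\eps^{-2}$, Theorem~\ref{thm:main}(a) and monotonicity in $s$ give $N^*(\eps,s)\gtrsim m_\eps^d$. This exceeds $N_\eps=m_\eps^{2\alpha+1}$ by a power of $1/\eps$. Hence $s>\eps^{-2}$, and Theorem~\ref{thm:main}(a) gives $m_\eps(N_\eps/s)^{d-1}\lesssim N_\eps$. Rearranging proves the claim.
\end{proof}

\section{Deviation bounds}\label{app:dev}

We keep the notation of Appendix~\ref{app:lower}. Part (a) below is the standard level-$d$ inequality. Part (b) combines a sample-compression count with entropy minimization, a device used for large spectra in \cite{Lee}.

\begin{lemma}\label{lem:dev}
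(a) Every $\nu\in\mathcal K$ satisfies $\sum_e\widehat\nu(e)^2\le W$.

(b) Let $H=8NW/m^d+CK\log N$. With probability at least $1-Ne^{-4K}$,
\[
\sum_{t\in J}|\widehat\nu(e_t)|\le4\sqrt{H|J|}\qquad\text{for all }\nu\in\mathcal K\text{ and all }J\subset\{1,\dots,N\}.
\]
\end{lemma}

\begin{proof}
(a) Let $p=\sum_ec_e\chi_e$ with $\sum_ec_e^2=1$. By Jensen's inequality and (F2),
\[
\langle\nu,p\rangle\le\langle\nu,|p|^{4K}\rangle^{1/(4K)}\le\exp(1)\,\|p\|_{L_{4K}(\pi)}\le\exp(1)\,(4K)^{d/2}.
\]
Maximizing over $c$ proves (a).

(b) Fix $\delta\in\{1,\frac12,\frac14,\dots\}$. We show that, except with probability $e^{-4K}$,
\begin{equation}\label{eq:weak}
\#\{t\le N:|\widehat\nu(e_t)|\ge\delta\}\le H/\delta^2\qquad\text{for all }\nu\in\mathcal K .
\end{equation}

\medskip\noindent\textbf{Step 1.}
Let $\mathcal L$ be a list of pairs $(t,\zeta)$ with $t\le N$ and $\zeta=\pm1$. Let $\nu_{\mathcal L}$ minimize $\mathrm{Ent}(\mu)=\langle\mu,\log\mu\rangle$ over the compact convex set
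\[
\{\mu\in\mathcal K:\ \zeta\,\widehat\mu(e_t)\ge\delta\text{ for all }(t,\zeta)\in\mathcal L\},
\]
whenever this set is nonempty. By the Pythagorean inequality for relative entropy and Pinsker's inequality, every $\mu$ in the set satisfies
\[
\mathrm{Ent}(\mu)\ge\mathrm{Ent}(\nu_{\mathcal L})+\tfrac12\|\mu-\nu_{\mathcal L}\|_{L_1(\pi)}^2 .
\]

Given $\nu\in\mathcal K$, start from the empty list. As long as some $t$ has $|\widehat\nu(e_t)|\ge\delta$ and $|\widehat\nu_{\mathcal L}(e_t)|<\delta/2$, append $(t,\operatorname{sign}\widehat\nu(e_t))$. Each step moves the minimizer by at least $\delta/2$ in $L_1(\pi)$, so it raises the minimum by at least $\delta^2/8$. The function $\nu$ remains feasible, and $\mathrm{Ent}(\nu)\le4K$. The process therefore stops after at most $j_0=32K/\delta^2$ steps. At that point, every $t$ counted in \eqref{eq:weak} has $|\widehat\nu_{\mathcal L}(e_t)|\ge\delta/2$.

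\medskip\noindent\textbf{Step 2.}
There are at most $(2N+1)^{j_0}$ lists of length at most $j_0$. Fix one and condition on the listed cells, which determine $\nu_{\mathcal L}$. The number $X$ of unlisted indices $t$ with $|\widehat\nu_{\mathcal L}(e_t)|\ge\delta/2$ is binomial. By (a), its mean is at most $4NW/(\delta^2m^d)$. Apply the bound $\p(X\ge x)\le\exp(2\E X-x)$ with
\[
x=\frac{8NW}{\delta^2m^d}+j_0\log(2N+1)+4K .
\]
A union bound over the lists proves \eqref{eq:weak}, since $j_0+x\le H/\delta^2$.

\medskip\noindent\textbf{Step 3.}
Inequality \eqref{eq:weak} is trivial when $\delta^2\le1/N$. It therefore holds for all dyadic $\delta\le1$ with probability at least $1-Ne^{-4K}$. On this event, the $i$-th largest of the numbers $|\widehat\nu(e_t)|$ is at most $2\sqrt{H/i}$. Summing over $i\le|J|$ proves (b).
\end{proof}

\end{document}
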